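\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}

\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\adj}{\mathrm{adj}\,}

\title{Linearizations for interpolatory bases: the least number of terms in the Chebyshev and Newton bases, and shorter Lagrange pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interpolating matrix polynomial of grade $k\geq 2$ with coefficients $P_i$ is usually linearized by a fixed block formula, whose blocks are sums of terms such as $cI$, $c\lambda I$, $cP_i$ and $c\lambda P_i$. We prove that, in any polynomial basis, such a formula has at least $3k-1+\rho$ terms, where $\rho$ is the number of multiplicatively independent quotients of basis polynomials, modulo constants and powers of $\lambda$. The pencil may have any size and any block pattern, and products of coefficients are allowed. It follows that the minimum is exactly $4k-2$ for the Chebyshev bases, and exactly $4k-1$ for the Newton basis with distinct nonzero nodes. Both values are attained by colleague pencils. In contrast, the colleague Lagrange pencils, which have $6k-2$ terms at nonzero nodes, are not always optimal: we construct strong linearizations with at most $11k/2+20$ terms for arbitrary nodes, and with $5k-1$ terms for nonzero nodes symmetric about the origin. At nonzero nodes, a strong linearization needs $5k-1$ terms if each coefficient appears linearly and in only one block, or if the nodes are algebraically independent. Finally, for $k\geq 7$, we give a Chebyshev companion form, free of sums of coefficients, with $4k+1$ terms.
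\end{abstract}

\begin{keywords}
Matrix polynomial, linearization, colleague pencil, companion form, sparsity, lower bound, Chebyshev basis, Newton basis, Lagrange basis.
\end{keywords}

\begin{AMS}
15A15, 15A22, 65F15.
\end{AMS}

\section{Introduction}

Interpolating a nonlinear eigenvalue problem $T(\lambda)x=0$ at $k+1$ nodes produces a polynomial eigenvalue problem $P(\lambda)x=0$ with
\begin{equation}\label{eq:P}
P(\lambda)=\sum_{i=0}^k P_i\,\phi_i(\lambda),\qquad P_0,\ldots,P_k\in\CC^{n\times n},
\end{equation}
where $\Phi=\{\phi_0,\ldots,\phi_k\}$ is typically a Newton, Lagrange or Chebyshev basis. The polynomial is then replaced by a \emph{linearization}, a pencil $\lambda X+Y$ with the same finite eigenvalues. To avoid a change of basis, one wants to write this pencil down from the coefficients $P_i$ by means of a short formula.

Such formulas can be found in \cite{ACL,Good,LP,RVV,VMM}. Ashkar, Bueno, Kassem, Mileeva and P\'erez \cite{ABKMP} treat the three bases in a common framework. For each basis they give an infinite family of strong linearizations, built around the \emph{colleague pencils}, and they stress how easily these are constructed. Their aim is a numerical comparison, both within each family and between the bases. They also note that the Chebyshev pencils contain sums of coefficients, and count this as a disadvantage of that basis.

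In this paper we ask how far the ease of construction can be improved, inside or outside these families. We measure it by the number of \emph{terms} $cI$, $c\lambda I$, $cP_i$, $c\lambda P_i,\ldots$ in the formula. For a companion form, this is the number of nonzero blocks of $X$ plus that of $Y$. In general one has to count terms rather than blocks, because a whole change of basis can be hidden inside the blocks of a Frobenius pencil.

The closest earlier lower bounds concern the monomial basis. Ma and Zhan \cite{MZ} proved that a companion matrix of order $k$ has at least $2k-1$ nonzero entries, which corresponds to a pencil with $3k-1$ terms. Sparse companion matrices were described in \cite{EKSV}, and the sparsity of companion pencils was studied in \cite{DH,DHP}. For other bases, Borobia and Canogar \cite{BC} studied the structure of the Hessenberg companion matrices in which each coefficient occurs once. The argument of Ma and Zhan counts algebraically independent parameters. It therefore does not distinguish the Chebyshev basis from the monomial one, and we know of no earlier bound that does.

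Our main result, Theorem \ref{thm:main}, is the lower bound
\[
\mbox{number of terms}\;\geq\;3k-1+\rho(\Phi),
\]
where $\rho(\Phi)$ is the rank of the multiplicative group generated by the quotients $\phi_i/\phi_j$, modulo constants and powers of $\lambda$. Nothing is assumed about the size or the block pattern of the pencil. For $k\geq2$ and distinct nodes, we obtain the following comparison.
\begin{itemize}
\item \emph{Newton basis.} If the nodes are nonzero, the minimum is $4k-1$, and every colleague Newton pencil of \cite{ABKMP} attains it.
\item \emph{Lagrange basis.} At nonzero nodes, the colleague pencils have $6k-2$ terms. We give strong linearizations with at most $11k/2+20$ terms for all nodes, and with $5k-1$ terms for nonzero nodes symmetric about the origin. The latter are optimal among the strong linearizations in which, as in the colleague pencils, each coefficient appears linearly and in only one block. For algebraically independent nodes, the lower bound $5k-1$ holds for all strong linearizations.
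\item \emph{Chebyshev bases.} The minimum is $4k-2$, and the classical colleague pencil attains it. For $k\geq7$, all sums of coefficients can be removed at the cost of three more terms, within the family of \cite{ABKMP,LP}.
\end{itemize}
One may prefer to count an expression such as $(\lambda-x_j)I$ as a single term. With that convention, we show that the minimum is $3k-1$ in the Newton and Lagrange bases, and $4k-O(\sqrt{k})$ in the Chebyshev bases.

The idea that each addition creates at most one new multiplicative generator is familiar from the additive complexity of straight-line programs \cite{BoCo}. It does not apply directly to determinants: a tridiagonal matrix has linearly many entries, but it can have quadratically many multiplicatively independent minors. The step that makes it work here is Theorem \ref{thm:key}, which recovers the principle for the entries of a \emph{rank-one} submatrix of the inverse.

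The paper is organized as follows. Section \ref{sec:back} collects the definitions, and Section \ref{sec:main} contains the general lower bound. Sections \ref{sec:Newton}, \ref{sec:Lagrange} and \ref{sec:Cheb} deal with the Newton, Lagrange and Chebyshev bases, respectively. Theorem \ref{thm:key} is proved in the Appendix.

\section{Background and notation}\label{sec:back}

We work over $\CC$ and assume $k\geq2$. We write $\CC_k[\lambda]$ for the space of polynomials of degree at most $k$, $e_r$ for the $r$th column of an identity matrix, and $A[R,C]$ for the submatrix of $A$ with rows in $R$ and columns in $C$. The complement of an index set $R$ is $R^c$.

\subsection{Polynomial bases}

Nodes are always distinct. The \emph{Newton basis} with nodes $x_1,\ldots,x_k$ consists of $n_i(\lambda)=\prod_{j=1}^i(\lambda-x_j)$, for $i=0,\ldots,k$. The \emph{Lagrange basis} with nodes $x_1,\ldots,x_{k+1}$ consists of
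\[
\ell_i(\lambda)=\omega_i\,\frac{\ell(\lambda)}{\lambda-x_i}\quad(i=1,\ldots,k+1),\qquad \ell(\lambda)=\prod_{j=1}^{k+1}(\lambda-x_j),\quad \omega_i=\frac{1}{\ell'(x_i)}.
\]
The \emph{Chebyshev bases} are defined by $\phi_0=1$ and
\begin{equation}\label{eq:cheb}
\phi_1-\kappa\lambda\phi_0=0,\qquad \phi_{j+1}-2\lambda\phi_j+\phi_{j-1}=0\quad(j\geq1).
\end{equation}
The value $\kappa=1$ gives the first kind, $T_j$, and $\kappa=2$ gives the second kind, $U_j$.

\subsection{Linearization formulas and their terms}

A pencil $L(\lambda)$ is a \emph{linearization} of $P(\lambda)$ if it is unimodularly equivalent to $\mathrm{diag}(I,P(\lambda))$. It is \emph{strong} if, in addition, $\lambda L(1/\lambda)$ is a linearization of $\lambda^kP(1/\lambda)$.

\begin{definition}[Formulas]
Let $\Phi$ be a basis of $\CC_k[\lambda]$. A \emph{formula} for $\Phi$ is a fixed $N\times N$ array $\cL$ whose entries are sums of \emph{terms}
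\[
c\,\lambda^e\,P_{i_1}\cdots P_{i_s}\qquad(c\in\CC\setminus\{0\},\quad e\in\{0,1\},\quad s\geq0),
\]
and which gives a linearization of the polynomial \eqref{eq:P} for all $n$ and all $P_0,\ldots,P_k$. The empty product is $I_n$. The formula is \emph{strong} if this linearization is always strong. We denote the number of terms by $t(\cL)$. We denote by $\widehat t(\cL)$ the number of \emph{grouped terms} $(a\lambda+b)P_{i_1}\cdots P_{i_s}$, obtained by merging the terms that have the same position and the same product of coefficients.
\end{definition}

Following \cite{DDM}, a strong formula $\lambda X+Y$ is a \emph{companion form} if every block of $X$ and of $Y$ is a scalar multiple of $I_n$ or of a single $P_i$.

All our lower bounds use only the case $n=1$, in which we write $p=(p_0,\ldots,p_k)$ for the coefficients. Passing to this case does not increase $t$ or $\widehat t$.

\begin{lemma}\label{lem:det}
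If $\cL$ is a formula for $\Phi$ and $n=1$, then
\begin{equation}\label{eq:det}
\det\cL=\sigma\sum_{i=0}^kp_i\,\phi_i(\lambda)
\end{equation}
for a nonzero constant $\sigma$. If $\cL$ is strong, then $N=k$.
\end{lemma}

\begin{proof}
For each $p\neq0$, \eqref{eq:det} holds with some number $\sigma(p)\neq0$. The coordinates $d_i$ of $\det\cL$ in the basis $\Phi$ are polynomials in $p$ that satisfy $p_0d_1=p_1d_0$. Hence $\sigma=d_0/p_0$ is a polynomial. It depends on at least two variables and has no zero outside the origin, so it is constant. The reversal of $\cL$ has determinant $\sigma\lambda^{N}P(1/\lambda)$. For $P\neq0$, this is a constant multiple of $\lambda^kP(1/\lambda)$ only if $N=k$.
\end{proof}

\subsection{Block minimal basis pencils}

Let $u$ be a column vector whose entries form a basis of $\CC_\epsilon[\lambda]$. A \emph{relation pencil} for $u$ is an $\epsilon\times(\epsilon+1)$ pencil $K$ with $Ku=0$ whose rows are linearly independent over $\CC$. The rows of degree at most one that annihilate $u$ form a space of dimension $2(\epsilon+1)-(\epsilon+2)=\epsilon$. Thus, constant changes of bases turn $u$ into the vector of monomials and $K$ into the bidiagonal pencil with rows $[\,\cdots\;{-1}\;\;\lambda\;\cdots]$. In particular, $K$ and $u^T$ are dual minimal bases. The following is therefore a special case of a theorem of Dopico, Lawrence, P\'erez and Van Dooren \cite{DLPV}; see also \cite[Theorem 2.13]{ABKMP}.

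\begin{theorem}\label{thm:bmb}
Let $K_1$ and $K_2$ be relation pencils for bases $u$ of $\CC_\epsilon[\lambda]$ and $v$ of $\CC_\mu[\lambda]$, and let $M(\lambda)$ be a $(\mu+1)n\times(\epsilon+1)n$ pencil. Then
\begin{equation}\label{eq:bmb}
\begin{bmatrix}M(\lambda)&K_2^T\otimes I_n\\K_1\otimes I_n&0\end{bmatrix}
\end{equation}
is a strong linearization of $(v^T\otimes I_n)M(\lambda)(u\otimes I_n)$, taken with grade $\epsilon+\mu+1$.
\end{theorem}

The pencil $M(\lambda)$ is the \emph{body} of \eqref{eq:bmb}. When $\mu=0$, we take $v=1$, and $K_2$ is empty.

\subsection{Multiplicative rank and cycle rank}

Let $\mathbb{F}=\CC(\lambda)$, and let $Z\subset\CC$ be finite. We denote by $G_Z$ the group of nonzero rational functions whose finite zeros and poles lie in $Z$. For a finite set $S\subset\mathbb{F}^*$, let $\rk_Z\,S$ be the rank of the subgroup of $\mathbb{F}^*/G_Z$ generated by $S$. Equivalently, it is the rank of the integer matrix that lists the orders of the elements of $S$ at the points of $\CC\setminus Z$. Adding one element to $S$ increases this rank by at most one. We set
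\[
\rho_Z(\Phi):=\rk_Z\{\phi_i/\phi_j:\,0\leq i,j\leq k\}\qquad\mbox{and}\qquad\rho(\Phi):=\rho_{\{0\}}(\Phi).
\]
Fixing the denominator $\phi_j$ does not change the generated group.

A \emph{$Z$-matrix} is a matrix together with a decomposition into terms $g\,\pi\,e_re_c^T$, where the \emph{weight} $g$ lies in $G_Z$ and $\pi$ is a monomial in the variables $p_i$. Several terms may share a position. A term is \emph{free} if $\pi=1$. The \emph{graph} of a $Z$-matrix $A$ is the bipartite multigraph with a vertex for each row, a vertex for each column, and an edge for each term. Its \emph{cycle rank} is
\[
\beta(A):=\#\mbox{edges}-\#\mbox{vertices}+\#\mbox{components}.
\]
The cycle rank does not increase on passing to a subgraph, and does not change when an edge that is not a loop is contracted. A component is \emph{square} if it has as many rows as columns. If $\det A\neq0$, then all components are square and, up to sign, $\det A$ is the product of their determinants.

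\section{A lower bound for arbitrary bases}\label{sec:main}

The goal of this section is the following theorem.

\begin{theorem}\label{thm:main}
Let $\Phi$ be any basis of $\CC_k[\lambda]$, and let $\cL$ be a formula for $\Phi$, strong or not. Then
\[
t(\cL)\geq3k-1+\rho(\Phi)\qquad\mbox{and}\qquad\widehat t(\cL)\geq3k-1+\rho_Z(\Phi),
\]
where $Z$ is the set of zeros of the factors $a\lambda+b$ of the grouped terms of $\cL$.
\end{theorem}

We will need the following notion. Note that the rows of $A^{-1}$ are indexed by the columns of $A$, and conversely.

\begin{definition}
Let $A$ be an invertible matrix over $\mathbb{F}$. A nonempty set $C$ of columns and a nonempty set $R$ of rows of $A$ form a \emph{rank-one pair} if $A^{-1}[C,R]$ has rank one and no zero entries.
\end{definition}

Lemma \ref{lem:rankone} shows that variables occurring only once give a rank-one pair. It is a simple instance of the recovery of a matrix from its principal minors \cite{HL}. For Hessenberg matrices, a related factorization appears in \cite[Theorem 11 and Lemma 12]{BC}.

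\begin{lemma}\label{lem:rankone}
Let $A$ be a square matrix over $\mathbb{F}$, let $m\geq1$, and suppose that
\[
\det\Big(A+\sum_{i=1}^mp_i\,g_i\,e_{r_i}e_{c_i}^T\Big)=\psi_0+\sum_{i=1}^mp_i\,\psi_i,
\]
where all $g_i$ and $\psi_i$ lie in $\mathbb{F}^*$. Then $C=\{c_1,\ldots,c_m\}$ and $R=\{r_1,\ldots,r_m\}$ form a rank-one pair, and $g_i\,A^{-1}[c_i,r_i]=\psi_i/\psi_0$.
\end{lemma}

\begin{proof}
We have $\det A=\psi_0\neq0$. Let $W_{ij}=A^{-1}[c_i,r_j]$. The left-hand side equals $\psi_0\det(I_m+W\,\mathrm{diag}(p_ig_i))$. Hence $g_iW_{ii}=\psi_i/\psi_0$, and the principal minors of $W$ of order at least two vanish. Order two gives $W_{ij}W_{ji}=W_{ii}W_{jj}\neq0$.

For distinct $i,j,l$, put $a=W_{ij}W_{jl}W_{li}$, $b=W_{il}W_{lj}W_{ji}$ and $d=W_{ii}W_{jj}W_{ll}$. Then $ab=d^2$, and the minor of order three gives $a+b=2d$. So $a=d$. Dividing by $W_{il}W_{li}=W_{ii}W_{ll}$, we get $W_{ij}W_{jl}=W_{il}W_{jj}$. This identity also holds when two of the indices coincide. Fixing $j$, we see that $W$ has rank one.
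\end{proof}

Theorem \ref{thm:key} says what a rank-one pair costs. Part (a) is the central step of the paper, and part (b) will be used in Section \ref{sec:Lagrange}. The proof is given in the Appendix.

\begin{theorem}\label{thm:key}
Let $(C,R)$ be a rank-one pair of an invertible $N\times N$ matrix $A$ over $\mathbb{F}$.
\begin{itemize}
\item[\rm(a)] If $A$ is a $Z$-matrix with free terms only, then
\[
\rk_Z\{A^{-1}[c,r]:\,c\in C,\ r\in R\}\leq\beta(A).
\]
\item[\rm(b)] $A$ has at least $N+|R|+|C|-2$ nonzero entries.
\end{itemize}
\end{theorem}

We now allow repeated variables and nonlinear terms.

\begin{theorem}\label{thm:cycle}
Let $\cA$ be a square $Z$-matrix in the variables $p_1,\ldots,p_m$ such that $\det\cA=\psi_0+\sum_{i=1}^mp_i\psi_i$, with all $\psi_i\in\mathbb{F}^*$. Then
\[
\beta(\cA)\geq m+\rk_Z\{\psi_1/\psi_0,\ldots,\psi_m/\psi_0\}.
\]
\end{theorem}

\begin{proof}
Denote the rank in the statement by $\rho$. Let $A$ be the sum of the free terms, and let $\Gamma$ be its graph. Since $\det A=\psi_0$, the components of $\Gamma$ are square. In the graph of $\cA$, contract each component of $\Gamma$ to a point, and let $T$ be the set of terms in a maximal spanning forest of the result. Then
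\begin{equation}\label{eq:nu}
\beta(\cA)=\beta(A)+\nu,
\end{equation}
where $\nu$ is the number of terms that are neither free nor in $T$. Assign each of these $\nu$ terms to one of the variables that occur in its monomial.

Let $A_i$ be the coefficient of the monomial $p_i$ in $\cA$. Then $\mathrm{tr}(A^{-1}A_i)=\psi_i/\psi_0\neq0$. Since $A^{-1}[c,r]=0$ when $c$ and $r$ lie in different components of $\Gamma$, some term $\tau_i$ with monomial $p_i$ has both ends in the same component. This term is not in $T$, so it is assigned to $p_i$. Let $S$ be the set of indices $i$ such that $\tau_i$ is the only term assigned to $p_i$. Then
\begin{equation}\label{eq:nu2}
\nu\geq2m-|S|.
\end{equation}

Now set $p_i=0$ for all $i\notin S$. The surviving terms are the free ones, the $\tau_i$ with $i\in S$, and some terms of $T$. In the resulting graph, each term of $T$ is a bridge. Its two sides are unions of components of $\Gamma$, so each has an even number of vertices. Such an edge belongs to no perfect matching, and deleting it does not change the determinant.

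After these deletions, if $S\neq\emptyset$, Lemma \ref{lem:rankone} applies with weights $g_i\in G_Z$. Theorem \ref{thm:key}(a) then gives
\[
\beta(A)\geq\rk_Z\{\psi_i/\psi_0:\,i\in S\}\geq\rho-(m-|S|).
\]
This inequality is trivial if $S=\emptyset$. Together with \eqref{eq:nu} and \eqref{eq:nu2}, it yields $\beta(\cA)\geq m+\rho$.
\end{proof}

{\em Proof of Theorem \ref{thm:main}}.
Take $n=1$ and $p_k=1$. We regard $\cL$ as a $\{0\}$-matrix with $t(\cL)$ terms for the first bound, and as a $Z$-matrix with $\widehat t(\cL)$ terms for the second. By Lemma \ref{lem:det}, its determinant is a nonzero constant times
\begin{equation}\label{eq:monic}
\phi_k+\sum_{i=0}^{k-1}p_i\,\phi_i.
\end{equation}
This polynomial is irreducible in $\CC[\lambda,p_0,\ldots,p_{k-1}]$, since it has degree one in $p$ and the $\phi_i$ have no common zero. Hence the determinant of some component $\cA$ of the graph is a nonzero constant times \eqref{eq:monic}. As \eqref{eq:monic} has degree $k$ in $\lambda$, this component has $N_0\geq k$ rows. It has $2N_0-1+\beta(\cA)$ edges, and Theorem \ref{thm:cycle} with $m=k$ gives both bounds.
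\endproof

\begin{remark}\label{rem:monic}
{\rm The proof only uses that the determinant is a nonzero constant times \eqref{eq:monic}. So the bounds also hold for scalar formulas with this property in which $p_k$ has been normalized to $1$ from the start.}
\end{remark}

\section{Linearizations in the Newton basis}\label{sec:Newton}

For each $0\leq\mu\leq k-1$, the colleague Newton pencil $N_P^\mu(\lambda)$ of \cite[Theorem 3.2]{ABKMP} is a strong formula of the form \eqref{eq:bmb}. For $\mu=0$, it is
\[
\begin{bmatrix}
(\lambda-x_k)P_k+P_{k-1}&P_{k-2}&\cdots&P_0\\
-I_n&(\lambda-x_{k-1})I_n&&\\
&\ddots&\ddots&\\
&&-I_n&(\lambda-x_1)I_n
\end{bmatrix},
\]
and the other values of $\mu$ place the same terms in other positions. None of these pencils can be shortened.

\begin{theorem}\label{thm:Newton}
Let $\Phi$ be the Newton basis with distinct nodes $x_1,\ldots,x_k$. The minimum of $t(\cL)$ over all formulas for $\Phi$ is $4k-1$ if the nodes are nonzero, and $4k-2$ if one of them is zero. The minimum of $\widehat t(\cL)$ is $3k-1$. Every colleague Newton pencil attains both minima.
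\end{theorem}

\begin{proof}
The quotients $n_i/n_j$ generate the same group as $\lambda-x_1,\ldots,\lambda-x_k$. So $\rho(\Phi)$ is the number of nonzero nodes, and the lower bounds follow from Theorem \ref{thm:main}. The pencil $N_P^\mu(\lambda)$ has $3k-1$ grouped terms, and each nonzero node splits exactly one of them in two.
\end{proof}

\section{Linearizations in the Lagrange basis}\label{sec:Lagrange}

In this section, we write $P(\lambda)=\sum_{i=1}^{k+1}P_i\,\ell_i(\lambda)$. The quotient $\ell_i/\ell_j$ is a constant times $(\lambda-x_j)/(\lambda-x_i)$, and at most one node is zero. Hence $\rho(\Phi)=k$, and every formula has $t\geq4k-1$. This is within five terms of the truth, since the arrowhead pencil of \cite{ACL} has at most $4k+4$ terms. That pencil, however, has $k+2$ block rows, so it is not strong for grade $k$.

The colleague Lagrange pencils of \cite[Section 4]{ABKMP}, which extend a pencil of \cite{VMM}, are strong. They consist of $2(k-1)$ grouped terms $\pm(\lambda-x_j)I_n$ and, for each $i$, one grouped term $\omega_i(\lambda-x_j)P_i$. So they have $\widehat t=3k-1$, which is optimal by Theorem \ref{thm:main}. At nonzero nodes they have $t=6k-2$. Theorem \ref{thm:Lag-up} improves this count by treating the nodes in pairs.

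\begin{theorem}\label{thm:Lag-up}
Let $\Phi$ be the Lagrange basis with nodes $x_1,\ldots,x_{k+1}$.
\begin{itemize}
\item[\rm(a)] There is a strong formula for $\Phi$ with at most $11k/2+20$ terms.
\item[\rm(b)] If the nodes are nonzero and their set is symmetric about the origin (so that $k$ is odd), there is a strong formula with $5k-1$ terms in which each $P_i$ appears linearly and in only one block.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Set aside $h\in\{3,4\}$ nodes, with $k+1-h$ even, and split the others into pairs. Let $q_0$ be the monic polynomial whose zeros are the $h$ nodes, and let $g=\ell/q_0$. Write $q_0=\lambda^2a+b$ with $\deg b\leq1$, and put $w=ga$ and $w'=gb$. Then
\[
\ell=\lambda^2w+w',
\]
and $w$ is monic of degree $k-1$. Both $w$ and $w'$ lie in $V=g\,\CC_{h-2}[\lambda]$. Choose a basis of $V$ that contains $w$ and has an element of which $w'$ is a scalar multiple.

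Let $q_j=\lambda^2-s_j\lambda+d_j$ vanish on the $j$th pair, and define
\[
u_j=\ell/q_j\qquad\mbox{and}\qquad z_j=\lambda(u_j-w)\qquad(j=1,\ldots,(k+1-h)/2).
\]
These polynomials have degree at most $k-1$. We claim that, together with the basis of $V$, they form a basis $u$ of $\CC_{k-1}[\lambda]$. There are $k$ of them in total. At a node $\xi$ of the $j$th pair, all of them vanish except possibly $u_j$ and $z_j$, and we have $u_j(\xi)\neq0$ and $z_j(\xi)=\xi u_j(\xi)$. Evaluating a vanishing linear combination at the two nodes of the pair shows that it involves neither $u_j$ nor $z_j$. The claim follows.

From $q_ju_j=\lambda^2w+w'$ we obtain the relations
\begin{equation}\label{eq:pairs}
z_j-\lambda u_j+\lambda w=0\qquad\mbox{and}\qquad\lambda z_j-s_j\lambda u_j+d_ju_j-w'=0.
\end{equation}
We add $h-2$ independent relations of degree at most one among the basis elements of $V$. These $k-1$ relations are independent over $\CC$, because $z_j$ occurs only in \eqref{eq:pairs}, with coefficients $1$ and $\lambda$. They form a relation pencil $K_1$ for $u$.

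If $\{x_i,x_{i'}\}$ is the $j$th pair, then $\ell_i=\omega_i(\lambda-x_{i'})u_j$. If $x_i$ was set aside, then $\ell_i\in V+\lambda V$. Substituting these expressions into $P(\lambda)$ gives a body with $M(\lambda)(u\otimes I_n)=P(\lambda)$, and Theorem \ref{thm:bmb} applies with $\mu=0$.

Each pair contributes at most $7$ terms to $K_1$ and $4$ terms to the body. Each of the $h-2$ remaining relations, and each of the $h$ remaining coefficients, contributes at most $2(h-1)$ terms. The total is at most
\[
11(k+1-h)/2+4(h-1)^2\leq 11k/2+20.
\]

(b) Pair each node with its opposite, and set aside one pair $\pm\xi_0$, so that $h=2$. Then $w=g$ and $w'=-\xi_0^2g$ lie in $V=\CC g$, and the same construction applies. Now $s_j=0$, so all $k-1$ relations have three terms. Each $P_i$ appears only as $\omega_i(\lambda+x_i)P_i$. The total is $3(k-1)+2(k+1)=5k-1$.
\end{proof}

For odd $k$, part (b) covers the Chebyshev nodes of both kinds and the equispaced nodes in $[-1,1]$.

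\begin{example}
{\rm Let $k=5$, and let the nodes be $\pm\xi_0,\pm\xi_1,\pm\xi_2$, with coefficients $P_j^\pm$ and weights $\omega_j^\pm$. Put $Q_j(\lambda)=\omega_j^+(\lambda+\xi_j)P_j^++\omega_j^-(\lambda-\xi_j)P_j^-$. The pencil of part (b) is
\[
\left[\begin{array}{ccccc}
Q_0(\lambda)&Q_1(\lambda)&0&Q_2(\lambda)&0\\\hline
\lambda I_n&-\lambda I_n&I_n&0&0\\
\xi_0^2I_n&-\xi_1^2I_n&\lambda I_n&0&0\\
\lambda I_n&0&0&-\lambda I_n&I_n\\
\xi_0^2I_n&0&0&-\xi_2^2I_n&\lambda I_n
\end{array}\right].
\]
It has $24$ terms, while the colleague Lagrange pencils have $28$.}
\end{example}

The next theorem shows that the pencils in Theorem \ref{thm:Lag-up}(b) are optimal in a class that contains all the colleague Lagrange pencils. Its second case uses the scaling and transcendence argument of \cite{MZ}.

\begin{theorem}\label{thm:Lag-low}
Let $\cL$ be a strong formula for the Lagrange basis with nonzero nodes. Then $t(\cL)\geq5k-1$ in each of the following cases:
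\begin{itemize}
\item[\rm(a)] $\cL$ contains no products of coefficients, and each $P_i$ appears in only one block;
\item[\rm(b)] the nodes are algebraically independent over $\mathbb{Q}$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $n=1$. By Lemma \ref{lem:det}, $\cL$ has size $k\times k$. Let $L_0$ be the sum of its free terms, and let $L_i$ be the coefficient of the monomial $p_i$, for $i=1,\ldots,k+1$. Then $\det L_0=0$ and
\begin{equation}\label{eq:adj}
\sigma\,\ell_i=\mathrm{tr}\big((\adj L_0)\,L_i\big).
\end{equation}
We have $\deg(\adj L_0)\leq k-1$, $\deg\ell_i=k$ and $\ell_i(0)\neq0$. So each $L_i$ has a term with $\lambda$ and a term without $\lambda$.

(a) Here $L_i=\gamma_i(\lambda)e_{r_i}e_{c_i}^T$, where both coefficients of $\gamma_i$ are nonzero. Let $C=\{c_i\}$ and $R=\{r_i\}$. We first show that
\begin{equation}\label{eq:RC}
k+1\leq2(|R|+|C|-1).
\end{equation}
Since $\adj L_0$ has rank one, it equals $ab^T$ for polynomial vectors $a$ and $b$. By \eqref{eq:adj}, $\sigma\ell_i=\gamma_i\,a_{c_i}b_{r_i}$. Thus $a_{c_i}b_{r_i}$ has simple zeros at $k-1$ nodes and is nonzero at the other two. We say that the position $(r_i,c_i)$ \emph{misses} these two nodes. One of them is $x_i$.

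Regard the positions as the edges of a bipartite graph on $R$ and $C$, and choose a spanning tree in each component. Suppose that no edge of one of these trees misses the node $\xi$. Then, for each edge $(r,c)$ of that tree, exactly one of $a_c(\xi)$ and $b_r(\xi)$ is zero. By connectedness, either all the $a_c$ or all the $b_r$ of the component vanish at $\xi$, so no edge of the component misses $\xi$. It follows that every node is missed by some tree edge. There are at most $|R|+|C|-1$ tree edges, which proves \eqref{eq:RC}.

Write $L_0=\lambda X_0+Y_0$, and let $D$ be $X_0$ or $Y_0$. Taking the coefficient of $\lambda^k$ or the value at $0$ in \eqref{eq:det}, respectively, we get
\[
\det\Big(D+\sum_ip_i\,g_i\,e_{r_i}e_{c_i}^T\Big)=\sum_ip_i\,\psi_i
\]
with nonzero constants $g_i$ and $\psi_i$. Replace $p_1$ by $1+p_1$. Lemma \ref{lem:rankone} shows that $(C,R)$ is a rank-one pair of $D+g_1e_{r_1}e_{c_1}^T$. By Theorem \ref{thm:key}(b), $D$ has at least $k+|R|+|C|-3$ nonzero entries. Using \eqref{eq:RC}, we conclude that
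\[
t(\cL)\geq2(k+1)+2(k+|R|+|C|-3)\geq5k-1.
\]

(b) Let $L'=L_0+p_1L_1$, and let $t'$ be its number of terms. The coefficient of $p_1$ in $\det L'$ is $\sigma\ell_1\neq0$, so the components of the graph of $L'$ are square. They split $L_0$ into diagonal blocks. Since $L_0$ has rank $k-1$, exactly one block is singular; let $N_0$ be its size. The product of the determinants of the other blocks divides $\adj L_0$. By \eqref{eq:adj}, it divides every $\ell_i$, so it is constant. Hence $\deg(\adj L_0)\leq N_0-1$, and \eqref{eq:adj} forces $N_0=k$. That is, the graph of $L'$ is connected.

Scale the rows and columns of $L'$ by nonzero constants, so that the scalar factors of the $2k-1$ terms of a spanning tree become $1$. A nonzero multiple of $\ell_1$ then has its coefficients in the field generated over $\mathbb{Q}$ by the other $t'-2k+1$ scalar factors. The $k$ zeros of $\ell_1$ are algebraic over this field and algebraically independent over $\mathbb{Q}$, so $t'\geq3k-1$. The pencils $L_2,\ldots,L_{k+1}$ supply at least $2k$ further terms.
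\end{proof}

\section{Linearizations in the Chebyshev bases}\label{sec:Cheb}

Let $\Phi$ be a Chebyshev basis of either kind. For $\epsilon\geq1$, the recurrence \eqref{eq:cheb} gives a relation pencil for $[\phi_\epsilon,\ldots,\phi_0]^T$ with $3\epsilon-1$ terms. The \emph{classical colleague pencil} is \eqref{eq:bmb} with this relation pencil, with $\epsilon=k-1$ and $\mu=0$, and with the body
\[
M(\lambda)=\begin{bmatrix}2\lambda P_k+P_{k-1}&P_{k-2}-P_k&P_{k-3}&\cdots&P_0\end{bmatrix}.
\]
It is a strong formula with $t=\widehat t=(3k-4)+(k+2)=4k-2$.

\subsection{Optimality of the colleague pencil}

\begin{theorem}\label{thm:Cheb}
Let $\cL$ be any formula for the Chebyshev basis of the first or the second kind. Then:
\begin{itemize}
\item[\rm(a)] $t(\cL)\geq4k-2$, with equality for the classical colleague pencil;
\item[\rm(b)] $\widehat t(\cL)\geq4k-\theta\sqrt{k}$, where $\theta$ is an absolute constant.
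\end{itemize}
\end{theorem}

\begin{proof}
Since $\phi_0=1$, we have $\rho_Z(\Phi)=\rk_Z\{\phi_1,\ldots,\phi_k\}$. The zeros of $\phi_j$ have the form $\cos(a\pi/m_j)$ with $0<a<m_j$. For the first kind, $m_j=2j$ and $a$ is odd. For the second kind, $m_j=j+1$ and $a$ is any integer. Call such a zero \emph{new} if $\gcd(a,m_j)=1$. A new zero of $\phi_j$ is not a zero of any $\phi_i$ with $i<j$. Hence, by triangularity of the matrix of orders,
\begin{equation}\label{eq:new}
\rho_Z(\Phi)\geq\#\{1\leq j\leq k:\ \phi_j\mbox{ has a new zero outside }Z\}.
\end{equation}

(a) For $j\geq2$, the new zero $\cos(\pi/m_j)$ is not $0$. So $\rho(\Phi)\geq k-1$, and Theorem \ref{thm:main} gives the result.

(b) We may assume that $\widehat t(\cL)\leq4k$, so the set $Z$ in Theorem \ref{thm:main} has at most $4k$ elements. The sets of new zeros are disjoint, and the $j$th one has $\varphi(m_j)$ elements, where $\varphi$ is Euler's function. Thus at most $4\sqrt{k}$ indices with $\varphi(m_j)>\sqrt{k}$ have all their new zeros in $Z$. On the other hand, the number of positive integers $m$ with $\varphi(m)\leq y$ is $O(y)$ \cite{Bateman}, so only $O(\sqrt{k})$ indices satisfy $\varphi(m_j)\leq\sqrt{k}$. By \eqref{eq:new}, $\rho_Z(\Phi)\geq k-O(\sqrt{k})$, and Theorem \ref{thm:main} applies again.
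\end{proof}

\begin{remark}
{\rm By Remark \ref{rem:monic}, part (a) has a version for matrices. Suppose that a $k\times k$ matrix has entries in $\CC[p_0,\ldots,p_{k-1}]$ and that its characteristic polynomial is a constant times $T_k+\sum_{i<k}p_iT_i$. Then its entries contain at least $3k-2$ monomials in total. Good's colleague matrix \cite{Good} has exactly this many.}
\end{remark}

\subsection{A companion form}

The colleague pencil is not a companion form, because of the block $P_{k-2}-P_k$. This is not forced by the basis.

\begin{theorem}\label{thm:comp}
Let $k\geq7$, and let $\Phi$ be the Chebyshev basis of either kind. Let $K_1$ and $K_2$ be the relation pencils given by \eqref{eq:cheb} for $u=[\phi_{k-3},\ldots,\phi_0]^T$ and $v=[U_2,U_1,U_0]^T$, and let
{\small
\[
M(\lambda)=\begin{bmatrix}
2\lambda P_k+P_{k-1}&-P_k&0&P_{k-4}&0&0&\cdots&0\\
-P_k&-P_{k-1}&0&0&-P_{k-4}&0&\cdots&0\\
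2\lambda P_{k-2}+P_{k-3}&-P_{k-2}&P_{k-5}&P_{k-6}&P_{k-7}&P_{k-8}&\cdots&P_0
\end{bmatrix},
\]}%
where only the first five block columns are present if $k=7$. Then \eqref{eq:bmb} is a companion form for $\Phi$ with $4k+1$ terms.
\end{theorem}

\begin{proof}
Induction on $r$ in \eqref{eq:cheb} gives $\phi_{r+j}=U_r\phi_j-U_{r-1}\phi_{j-1}$ for $r,j\geq1$; see also \cite{LP}. In $(v^T\otimes I_n)M(\lambda)(u\otimes I_n)$, the coefficients of $P_k$, $P_{k-1}$, $P_{k-2}$ and $P_{k-4}$ are, respectively,
\begin{align*}
(2\lambda U_2-U_1)\phi_{k-3}-U_2\phi_{k-4}&=\phi_k,&U_2\phi_{k-3}-U_1\phi_{k-4}&=\phi_{k-1},\\
2\lambda\phi_{k-3}-\phi_{k-4}&=\phi_{k-2},&U_2\phi_{k-6}-U_1\phi_{k-7}&=\phi_{k-4}.
\end{align*}
Every other $P_j$ has coefficient $U_0\phi_j=\phi_j$. By Theorem \ref{thm:bmb}, the pencil is a strong linearization of $P(\lambda)$. No block of either of its two matrix coefficients contains a sum. The body has $k+6$ terms, $K_1$ has $3k-10$, and $K_2$ has $5$.
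\end{proof}

By \cite[Theorem 2.14(b)]{ABKMP}, this pencil belongs to the family of Chebyshev linearizations of \cite[Section 5]{ABKMP}, with $\epsilon=k-3$. By Theorem \ref{thm:Cheb}, no companion form can be shorter by more than three terms.

\section{Conclusions}

The multiplicative rank of a basis bounds from below the length of every linearization formula for it. The bound is exact for the Newton and Chebyshev bases. There, neither a larger pencil, nor another block pattern, nor products of coefficients can save a single term over the classical colleague pencils. In the Lagrange basis at nonzero nodes, the colleague pencils can be shortened whenever the nodes are symmetric about the origin or $k\geq45$.

We have not determined the least number of terms of an unrestricted strong formula in the Lagrange basis. It lies between $4k-1$ and $5k-1$ for nonzero symmetric nodes, and between $5k-1$ and $11k/2+20$ for algebraically independent nodes. Our results concern the length of the formulas only, and we make no claim about the conditioning or the backward errors of the new pencils.

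\appendix

\section{Proof of Theorem \ref{thm:key}}

We begin with two lemmas.

\begin{lemma}\label{lem:null}
Let $B$ be a $Z$-matrix with free terms only, whose null space is spanned by a vector $y\neq0$. Then the set of quotients of nonzero entries of $y$ satisfies $\rk_Z\leq\beta(B)$.
\end{lemma}

\begin{proof}
Let $S$ be the support of $y$, and let $s=|S|$. The columns in $S$ have rank $s-1$. Restrict $B$ to these columns and to $s-1$ rows that are independent on them. Each of these rows is nonzero and annihilates a vector without zero entries, so it has at least two nonzero entries. Let $h$ be the number of rows with three or more terms. The graph of the restriction has $2s-1$ vertices and at least $2(s-1)+h$ edges. Hence $h\leq\beta(B)$.

Each of the other $s-1-h$ rows has exactly two terms, in columns $c\neq c'$, and gives $y_c/y_{c'}\in G_Z$. Regard these rows as the edges of a graph on $S$. A component with $m$ vertices has at most $m-1$ edges, since its rows are independent and have a common nonzero null vector supported on those vertices. So this graph is a forest, and it has $h+1$ components. The entries of $y$ on each component agree modulo $G_Z$. Therefore the rank is at most $h$.
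\end{proof}

\begin{lemma}\label{lem:select}
Let $(C,R)$ be a rank-one pair of $A$, and fix $c_0\in C$.
\begin{itemize}
\item[\rm(a)] Suppose that a set $C'$ of columns, disjoint from $C$, has all its nonzero entries in a set $R'$ of rows with $|R'|=|C'|$. Then $R'\cap R=\emptyset$, and deleting $R'$ and $C'$ leaves an invertible matrix $A'$ with $(A')^{-1}[C,R]=A^{-1}[C,R]$.
\item[\rm(b)] There is a set $J$ of $|R|-1$ columns, disjoint from $C$, such that the null space of $B=A[R^c,J^c]$ is spanned by a single vector $y$, which satisfies
\begin{equation}\label{eq:y}
A^{-1}[c,r]=y_c\,A^{-1}[c_0,r]\qquad(c\in C,\ r\in R).
\end{equation}
In particular, the support of $y$ contains $C$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) With $R'$ and $C'$ listed first, $A$ is block upper triangular with second diagonal block $A'$. So $A^{-1}$ is block upper triangular with second diagonal block $(A')^{-1}$. In particular $A^{-1}[C,R']=0$, which forces $R'\cap R=\emptyset$.

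(b) Let $W$ consist of the columns of $A^{-1}$ indexed by $R$. It has rank $|R|$, and its row $c_0$ is nonzero. Choose $J$, with $|J|=|R|-1$, so that the rows of $W$ indexed by $\{c_0\}\cup J$ form a basis of its row space. The rows indexed by $C$ are multiples of row $c_0$, so $J\cap C=\emptyset$. The vectors annihilated by the rows of $A$ in $R^c$ are exactly those of the form $y=Wz$. The conditions $y_j=0$, for $j\in J$, leave a one-dimensional space, whose nonzero vectors have $y_{c_0}\neq0$. Normalizing $y_{c_0}=1$ gives \eqref{eq:y}.
\end{proof}

In what follows, $y$ is extended by zeros on $J$ when necessary.

\medskip

\noindent{\bf Proof of part (a):}
Let $\rho$ be the rank to be bounded. We use induction on $N$, with three cases. The third case does not use the induction hypothesis, and it includes $N=1$.

\medskip

\noindent Case I: Some nonempty set of columns disjoint from $C$ has all its terms in equally many rows. We delete these rows and columns. By Lemma \ref{lem:select}(a), $\rho$ does not change. The cycle rank does not increase, so the induction hypothesis applies.

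\medskip

\noindent Case II: Some column $j\notin C$ has exactly two terms, with weights $g$ and $g'$, in distinct rows $r$ and $r'$. Let $A'$ be the Schur complement of the entry $(r,j)$. It is obtained by deleting column $j$, moving the other terms of row $r$ to row $r'$ with their weights multiplied by $-g'/g\in G_Z$, and deleting row $r$. Its graph arises by contracting the path $r,j,r'$. So $\beta(A')=\beta(A)$.

The inverse of $A'$ is $A^{-1}$ with row $j$ and column $r$ deleted. Moreover, $A^{-1}A=I$ gives
\[
g\,A^{-1}[c,r]+g'A^{-1}[c,r']=0\qquad(c\in C).
\]
If $r\in R$, replace $R$ by $(R\setminus\{r\})\cup\{r'\}$; otherwise keep $R$. We obtain a rank-one pair of $A'$ whose entries generate the same subgroup of $\mathbb{F}^*/G_Z$. The induction hypothesis applies again.

\medskip

\noindent Case III: Neither of the previous cases holds. Then every column outside $C$ has at least three terms. Take $J$, $B$ and $y$ as in Lemma \ref{lem:select}(b). Let $H$ be the graph of $A$ with the columns in $J$ deleted, and let $q$ be its number of components. Since $H$ has $2N-|R|+1$ vertices, it has $\beta(H)+2N-|R|+1-q$ edges. The graph of $A$ has $2N$ vertices and at least $3(|R|-1)$ further edges. Hence
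\begin{equation}\label{eq:count}
\beta(A)\geq\beta(H)+2|R|-1-q.
\end{equation}

Define the \emph{excess} of a component of $H$ as its number of rows minus its number of columns. The excesses are nonnegative, since the columns of $A$ are independent, and they add up to $|R|-1$. The restriction of $y$ to any component, extended by zeros, is again a null vector of $B$. So the support of $y$, and with it $C$, lies in a single component $H_0$. Every other component has positive excess, since otherwise we would be in Case I.

Suppose first that $H_0$ has positive excess too. Then $q\leq|R|-1$. The graph of $B$ is a subgraph of $H$. So \eqref{eq:y}, Lemma \ref{lem:null} and \eqref{eq:count} give
\[
\rho\leq\beta(B)+|R|\leq\beta(H)+|R|\leq\beta(A).
\]

Suppose now that $H_0$ is square. Then $q\leq|R|$, and the submatrix $A_0$ of $A$ that corresponds to $H_0$ is invertible. The rows of $A_0$ outside $R$ have a one-dimensional null space, spanned by the restriction of $y$. Hence exactly one row $r_0$ of $A_0$ lies in $R$, and $Ay=\alpha e_{r_0}$ with $\alpha\neq0$. Thus $y/\alpha$ is column $r_0$ of $A^{-1}$.

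The $Z$-matrix $[\,A_0\;\;{-e_{r_0}}\,]$ has cycle rank $\beta(H_0)\leq\beta(H)$. Its null space is spanned by the restriction of $y/\alpha$ followed by the entry $1$. By Lemma \ref{lem:null},
\[
\rk_Z\{A^{-1}[c,r_0]:\,c\in C\}\leq\beta(H).
\]
Each of the other $|R|-1$ columns of $A^{-1}[C,R]$ is a multiple of this one, so it adds at most one to the rank. By \eqref{eq:count},
\[
\rho\leq\beta(H)+|R|-1\leq\beta(A).
\]

\medskip

\noindent{\bf Proof of part (b):}
If a column outside $C$ has a single nonzero entry, we delete the row and the column of that entry, and conclude by Lemma \ref{lem:select}(a) and induction on $N$. So we may assume that every column outside $C$ has at least two nonzero entries. Take $J$, $B$ and $y$ as in Lemma \ref{lem:select}(b). We count nonzero entries in three disjoint parts of $A$.

First, the columns in $J$ contain at least $2(|R|-1)$ of them. Second, $A[R,J^c]$ contains at least one, because $Ay\neq0$ and $By=0$. Third, $B$ has size $(N-|R|)\times(N-|R|+1)$ and nullity one, so it has no zero row. Its columns in the support of $y$ have rank at least $|C|-1$. Hence at least $|C|-1$ rows of $B$ have a nonzero entry in those columns, and each such row has at least two, since it annihilates $y$. Altogether, $A$ has at least
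\[
2(|R|-1)+1+(N-|R|)+(|C|-1)=N+|R|+|C|-2
\]
nonzero entries. \endproof

\begin{thebibliography}{99}

\bibitem{ACL} A. Amiraslani, R. M. Corless, and P. Lancaster, \emph{Linearization of matrix polynomials expressed in polynomial bases}, IMA J. Numer. Anal., 29 (2009), pp. 141--157.

\bibitem{ABKMP} A. Ashkar, M. I. Bueno, R. Kassem, D. Mileeva, and J. P\'erez, \emph{Linearizations for interpolatory bases -- a comparison: New families of linearizations}, arXiv:2001.03268, 2020.

\bibitem{Bateman} P. T. Bateman, \emph{The distribution of values of the Euler function}, Acta Arith., 21 (1972), pp. 329--345.

\bibitem{BC} A. Borobia and R. Canogar, \emph{Companion unit lower Hessenberg matrices}, arXiv:2001.06470, 2020.

\bibitem{BoCo} A. Borodin and S. Cook, \emph{On the number of additions to compute specific polynomials}, SIAM J. Comput., 5 (1976), pp. 146--157.

\bibitem{DDM} F. De Ter\'an, F. M. Dopico, and D. S. Mackey, \emph{Spectral equivalence of matrix polynomials and the index sum theorem}, Linear Algebra Appl., 459 (2014), pp. 264--333.

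\bibitem{DH} F. De Ter\'an and C. Hernando, \emph{A note on generalized companion pencils in the monomial basis}, Rev. R. Acad. Cienc. Exactas F\'{\i}s. Nat. Ser. A Mat., 114 (2020).

\bibitem{DHP} F. De Ter\'an, C. Hernando, and J. P\'erez, \emph{Structured strong $\ell$-ifications for structured matrix polynomials in the monomial basis}, arXiv:2010.06033, 2020.

\bibitem{DLPV} F. M. Dopico, P. W. Lawrence, J. P\'erez, and P. Van Dooren, \emph{Block Kronecker linearizations of matrix polynomials and their backward errors}, Numer. Math., 140 (2018), pp. 373--426.

\bibitem{EKSV} B. Eastman, I.-J. Kim, B. L. Shader, and K. N. Vander Meulen, \emph{Companion matrix patterns}, Linear Algebra Appl., 463 (2014), pp. 255--272.

\bibitem{Good} I. J. Good, \emph{The colleague matrix, a Chebyshev analogue of the companion matrix}, Quart. J. Math., 12 (1961), pp. 61--68.

\bibitem{HL} D. J. Hartfiel and R. Loewy, \emph{On matrices having equal corresponding principal minors}, Linear Algebra Appl., 58 (1984), pp. 147--167.

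\bibitem{LP} P. W. Lawrence and J. P\'erez, \emph{Constructing strong linearizations of matrix polynomials expressed in Chebyshev bases}, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 683--709.

\bibitem{MZ} C. Ma and X. Zhan, \emph{Extremal sparsity of the companion matrix of a polynomial}, Linear Algebra Appl., 438 (2013), pp. 621--625.

\bibitem{RVV} L. Robol, R. Vandebril, and P. Van Dooren, \emph{A framework for structured linearizations of matrix polynomials in various bases}, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 188--216.

\bibitem{VMM} R. Van Beeumen, W. Michiels, and K. Meerbergen, \emph{Linearization of Lagrange and Hermite interpolating matrix polynomials}, IMA J. Numer. Anal., 35 (2015), pp. 909--930.

\end{thebibliography}

\end{document}
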